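# The Minimax Rate of Isometric Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a curved isometric copy of a convex body in $\mathbb R^d$ can be unfolded from $n$ independent samples. For $C^2$ embeddings, the best known error is of order $(\log n/n)^{2/d}$, obtained by a method that is optimal when the points are placed adversarially. We show that random samples allow a full order more. For $C^k$ embeddings into $\mathbb R^D$, $D\ge d(d+2)$, and Lipschitz sampling densities, the minimax error is of order $(\log n/n)^{(k+1)/d}$ when $k\ge3$ and $d\ge2$, and also when $k=2$ and $d\ge5$. The same holds up to a logarithm when $k=2$ and $d=4$. When $k=2$ and $d=2,3$, we improve the known exponent but do not determine the optimal one. The upper bounds hold for every $D$, with constants independent of $D$. They come from correcting a preliminary chart with covariance tensors localized at many scales.

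## 1. Introduction

Recovering flat coordinates from points on a rolled-up sheet is the basic problem of nonlinear dimensionality reduction. Latent points $u_1,\dots,u_n$ lie in a convex body in $\mathbb R^d$, an unknown isometric embedding $\phi$ carries them into $\mathbb R^D$, and the task is to recover them, up to a rigid motion, from $x_i=\phi(u_i)$. Isomap [1], Hessian eigenmaps [2] and local tangent space alignment [3] all address this problem. In this paper, we ask for the smallest error that any method can achieve on an independent sample.

Let $\varepsilon\asymp(\log n/n)^{1/d}$ be the size of the largest gap in the sample. A $C^k$ submanifold can be located to within $\varepsilon^k$, and lengths measured along the estimate have relative error $\varepsilon^k$. These errors accumulate over distances of order one, so $\varepsilon^k$ is the natural guess for the optimal rate. We show that the answer is $\varepsilon^{k+1}$, apart from three pairs $(k,d)$ for which our bounds do not meet. The reason is that the error in a coordinate is a $d$-dimensional integral of the error in the metric. Fresh random points estimate this integral much more accurately than they estimate the integrand. Only the part of the integral within distance $\varepsilon$ of the point remains unknown.

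The analysis of Isomap began with Bernstein et al. [4], and Arias-Castro et al. [5] obtained rates for its embedding. The closest earlier result is due to Arias-Castro and Chau [6]. They show that a variant of Isomap has error $O(\varepsilon^2)$ on every $\varepsilon$-dense sample from a $C^2$ surface, and that no method does better on the worst such sample. Their lower bound concerns a chosen placement of the points, so it does not decide the rate for independent samples. For closed $C^k$ submanifolds, Aamari and Levrard [7] and Aamari et al. [8] show that $\varepsilon^k$ is, up to logarithms, the minimax rate for the submanifold and for the relative error of its geodesic distances. Malik et al. [9] use local covariance to improve estimates of short geodesic distances. Perrault-Joncas and Meilă [10] and McQueen et al. [11] estimate and reduce the metric distortion of a given embedding. We know of no earlier bound of smaller order than $\varepsilon^k$ for the unfolding problem.

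Several of our tools are borrowed. Integrating the residual of an interpolant at random points goes back to Bakhvalov [12], and stratified quadrature to Haber [13]. Unusually close pairs of design points are used in variance estimation; see Shen et al. [14]. We organize such pairs into covariance tensor fields of the kind studied by Díaz Martínez et al. [15]. These are centered at the base point and are not divided by the local mass. They are therefore linear in the measure, which lets us average them at scales where almost every window is empty. We also use an integral representation in the manner of Reshetnyak [16] and Günther's perturbation method for isometric embeddings [17], and we prove the versions that we need.

**Contributions and organization of the paper.** Section 2 formulates the problem. Section 3 describes the geometry of a chart fitted to half of the data. Section 4 constructs the correction and proves the upper bound, Theorem 1. Section 5 proves the lower bound, Theorem 2. Our results are statistical: the correction is explicit, but the preliminary chart is found by a search that we do not claim to be efficient. Section 6 lists the remaining questions.

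## 2. The Unfolding Problem

### 2.1. Preliminaries

We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $|\cdot|$ for Euclidean and operator norms. The Jacobian matrix of a map $\phi$ is $\nabla\phi$. For a vector $\xi$, the matrix with entries $\xi\cdot\partial_{ij}\phi$ is denoted $\xi\cdot\nabla^2\phi$. For a symmetric matrix $A$, we write $A(z,z)=z^TAz$. Rigid motions include reflections.

We fix integers $d,k\ge2$ and a number $\Lambda\ge2$. The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,k,\Lambda$. Throughout, $n$ is large and $\varepsilon$ is small in terms of these parameters.

**Definition 1.** A *sheet* is a pair $(\Omega,\phi)$, where $\Omega$ is a compact convex set with $B_1\subset\Omega\subset B_\Lambda\subset\mathbb R^d$, and $\phi$ is a $C^k$ map from $\Omega^+=\Omega+B_{1/\Lambda}$ to $\mathbb R^D$ satisfying:

- (a) $\nabla\phi^T\nabla\phi=I$;
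- (b) $|\nabla^j\phi|\le\Lambda$ for $2\le j\le k$;
- (c) $|\phi(u)-\phi(u')|\ge|u-u'|/\Lambda$ for all $u,u'\in\Omega^+$.

By (a), $\phi$ is 1-Lipschitz and its Christoffel symbols vanish:
$$\partial_{ij}\phi\cdot\partial_l\phi=0. \tag{1}$$

### 2.2. The Statistical Model

Let $\mathcal P$ be the set of triples $(\Omega,\phi,f)$, where $(\Omega,\phi)$ is a sheet and $f$ is a $\Lambda$-Lipschitz probability density on $\Omega$ with $1/\Lambda\le f\le\Lambda$. We observe $x_i=\phi(u_i)$, where $u_1,\dots,u_n$ are independent with density $f$. None of $\Omega,\phi,f$ is known.

**Definition 2.** An *estimator* is a map $\hat u:\mathbb R^D\to\mathbb R^d$ that depends measurably on the observations. Its uniform, maximal and average losses are
$$\mathcal L=\min_T\sup_{u\in\Omega}|\hat u(\phi(u))-Tu|,$$
$$\mathcal L_{\max}=\min_T\max_i|\hat u(x_i)-Tu_i|,\qquad \mathcal L_{\rm av}=\min_T\frac1n\sum_i|\hat u(x_i)-Tu_i|,$$
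where $T$ ranges over the rigid motions of $\mathbb R^d$.

Clearly $\mathcal L_{\rm av}\le\mathcal L_{\max}\le\mathcal L$. We prove upper bounds for $\mathcal L$, which includes unobserved points, and lower bounds for the other two losses.

**Example 1** (A fixed grid; cf. [6]). Consider the arcs given in polar coordinates by $r=1$ and $r=1+\varepsilon^k\sin^2(\pi\vartheta/\varepsilon)$, for $|\vartheta|\le2$. Their arc-length parametrizations are bounded in $C^k$, uniformly in $\varepsilon$. The arcs meet at the angles $\vartheta\in\varepsilon\mathbb Z$, and between two such points the second is longer by a factor of at least $1+\varepsilon^k/2$. Taking products with a cube gives, for large $\Lambda$, two sheets through the same $O(\varepsilon)$-dense grid whose unfoldings differ by order $\varepsilon^k$. Thus, any improvement on $\varepsilon^k$ must use more about the sample than its density in the sheet.

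## 3. Geometry of Pilot Charts

This section is deterministic. We fix a sheet $(\Omega,\phi)$ and a finite set $Z\subset\Omega$ that is $\varepsilon$-dense in $\Omega$.

### 3.1. Pilot Charts

**Definition 3.** A sheet $(\hat\Omega,\hat\phi)$ is a *pilot* if every point of $\phi(Z)$ is within $\varepsilon^{k+1}$ of $\hat\phi(\hat\Omega)$, and every point of $\hat\phi(\hat\Omega)$ is within $2\varepsilon$ of $\phi(Z)$.

Fix a pilot. The Hausdorff distance between $\phi(\Omega)$ and $\hat\phi(\hat\Omega)$ is at most $2\varepsilon$. Suppose that $|x-\hat\phi(w_0)|\le c$ for some $w_0\in\hat\Omega$ and a small constant $c$. By (c), every minimizer of $w\mapsto|x-\hat\phi(w)|^2$ over $\hat\Omega^+$ lies in $B(w_0,2\Lambda c)$. On this ball the Hessian $2(I-(x-\hat\phi)\cdot\nabla^2\hat\phi)$ is positive definite. Hence the minimizer $F(x)$ is unique and is a $C^1$ function of $x$. We call $F$ the *pilot chart* and set
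$$G=F\circ\phi,\qquad U=\hat\Omega+B_{4\Lambda\varepsilon}.$$

**Proposition 1.** *We have $G(\Omega)\subset U$, and there is a $C^1$ map $H:U\to\Omega^+$ with $G\circ H=\mathrm{id}$ on $U$ and $H\circ G=\mathrm{id}$ on $\Omega$. Put*
$$\psi=\phi\circ H,\qquad\zeta=\psi-\hat\phi,\qquad E=\nabla\psi^T\nabla\psi-I=\nabla H^T\nabla H-I.$$
*Then the following hold on $U$.*

1. *$\nabla\hat\phi^T\zeta=0$, $|\zeta|\le C\varepsilon^k$, $|\nabla\zeta|\le C\varepsilon^{k-1}$, and $E=-2\zeta\cdot\nabla^2\hat\phi+\nabla\zeta^T\nabla\zeta$. In particular, $|E|\le C\varepsilon^k$.*
2. *$|\nabla\psi(w)-\nabla\psi(w')|\le C(|w-w'|+\varepsilon^k)$.*
3. *There is a rigid motion $T$ such that $v=T\circ H-\mathrm{id}$ satisfies $|v|\le C\varepsilon^k$ and $|\nabla v|\le C\varepsilon^{k-1/2}$.*
4. *If $B(w,10\Lambda\varepsilon)\subset U$, then $w\in G(\Omega)$.*

We call $E$ the *strain* and $v$ the *displacement* of the pilot chart.

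*Proof.* On the convex set $V=\Omega+B_{20\Lambda\varepsilon}$, define
$$\nu=\phi-\hat\phi\circ G,\qquad N=\nabla\hat\phi(G)^T\nabla\phi,\qquad R=\nabla\phi-\nabla\hat\phi(G)N.$$
Thus, $R$ is the component of $\nabla\phi$ normal to $\hat M=\hat\phi(\hat\Omega^+)$.

*Step 1.* We claim that
$$|\nu|\le C\varepsilon^k,\qquad|R|\le C\varepsilon^{k-1}. \tag{2}$$
Given $u\in V$, choose $u_0\in\Omega$ and $w_0\in\hat\Omega$ with $|u-u_0|\le20\Lambda\varepsilon$ and $|\phi(u_0)-\hat\phi(w_0)|\le2\varepsilon$. By (a)–(c) and the inverse function theorem, in a ball of constant radius about $\hat\phi(w_0)$ the set $\hat M$ is a graph $x^\perp=g(x^\parallel)$ over its tangent plane, with $\|g\|_{C^k}\le C$. Put $\Phi(x)=x^\perp-g(x^\parallel)$. On a smaller ball of constant radius,
$$\operatorname{dist}(x,\hat M)\le|\Phi(x)|\le C\operatorname{dist}(x,\hat M).$$
At points $y\in\hat M$ of this ball we also have $\operatorname{dist}(\xi,T_y\hat M)\le|\nabla\Phi(y)\xi|$, because $\xi-\nabla\Phi(y)\xi$ is tangent to $\hat M$.

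We now use the norming set argument of scattered data approximation [18]. Let $A\ge1$ be a constant. By convexity, the ball $B'=(1-A\varepsilon)u_0+B_{A\varepsilon}$ lies in $\Omega$. Each of its points is within $2\varepsilon$ of $Z\cap B'$. Every polynomial $P$ of degree less than $k$ satisfies $\sup_{B'}|\nabla P|\le C(A\varepsilon)^{-1}\sup_{B'}|P|$. We may therefore fix $A$ so that
$$\sup_{B'}|P|\le2\max_{Z\cap B'}|P|.$$
By testing against unit vectors, this also holds for vector-valued polynomials.

Let $P$ be the Taylor polynomial of degree $k-1$ of $\Phi\circ\phi$ at $u$. The ball $B'$ lies within $C\varepsilon$ of $u$, and $|\Phi\circ\phi|\le C\varepsilon^{k+1}$ on $Z\cap B'$. Hence $\sup_{B'}|P|\le C\varepsilon^k$. Rescaling by $\varepsilon$ and using equivalence of norms on polynomials, we obtain
$$|\Phi(\phi(u))|\le C\varepsilon^k,\qquad|\nabla\Phi(\phi(u))\nabla\phi(u)|\le C\varepsilon^{k-1}.$$
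The first inequality bounds $\nu$. In the second, replacing $\nabla\Phi(\phi(u))$ by $\nabla\Phi(\hat\phi(G(u)))$ costs $O(\varepsilon^k)$, and the bound on $R$ follows.

*Step 2.* Differentiating $\nabla\hat\phi(G)^T\nu=0$ gives $(I-\nu\cdot\nabla^2\hat\phi(G))\nabla G=N$. Moreover, $N^TN=I-R^TR$. Since $2k-2\ge k$,
$$\nabla G=N+O(\varepsilon^k),\qquad\nabla G^T\nabla G=I+O(\varepsilon^k). \tag{3}$$
Apply (1) to both sheets and use $\nabla\hat\phi(G)=(\nabla\phi-R)N^{-1}$. This gives
$$\partial_lN=\big(\partial_l[\nabla\hat\phi(G)]\big)^TR-N^{-T}R^T\partial_l\nabla\phi=O(\varepsilon^{k-1}).$$
Consequently,
$$|\nabla G(u)-\nabla G(u')|\le C(\varepsilon^k+\varepsilon^{k-1}|u-u'|). \tag{4}$$

*Step 3.* By (3) and (4), $\nabla G$ stays within $1/2$ of one orthogonal matrix on $V$. Thus $G$ is injective, and by the contraction principle $G(V)$ contains $B(G(u),10\Lambda\varepsilon)$ for each $u\in\Omega$.

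If $|\phi(u)-\hat\phi(w)|\le2\varepsilon$, then $|G(u)-w|\le4\Lambda\varepsilon$ by (c). Therefore,
$$G(\Omega)\subset U\subset G(\Omega)+B_{8\Lambda\varepsilon}\subset G(V). \tag{5}$$
Let $H=G^{-1}$ on $U$. It satisfies the second estimate in (3), as well as (4). This proves statement 2.

For statement 1, note that $\zeta=\nu\circ H$ and $\nabla\zeta=\nabla\hat\phi\,(N\nabla H-I)+R\nabla H$, with $N$ and $R$ evaluated at $H$. The bounds follow from (2) and (3). The formula for $E$ follows from $\partial_i\hat\phi\cdot\partial_j\zeta=-\partial_{ij}\hat\phi\cdot\zeta$.

*Step 4.* Since $V$ and $U$ are convex, both $G$ and $H$ are $(1+C\varepsilon^k)$-Lipschitz. Hence $H$ preserves squared distances up to $O(\varepsilon^k)$. The standard basis vectors $e_i$ belong to $U$. Let $X$ be the matrix with columns $H(e_i)-H(0)$. By polarization,
$$X^T(H(w)-H(0))=w+O(\varepsilon^k).$$
Taking $w=e_i$ shows that $X$ is within $C\varepsilon^k$ of an orthogonal matrix. This yields $T$ with $|v|\le C\varepsilon^k$.

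For $a\in B_1$ and $t=\sqrt\varepsilon$, estimate (4) for $H$ gives
$$t\,\nabla v(w)(a-w)=v(w+t(a-w))-v(w)+O(\varepsilon^k)=O(\varepsilon^k).$$
Subtracting the case $a=0$ proves statement 3.

Finally, (5) and statement 3 imply $U\subset T\Omega+B_{9\Lambda\varepsilon}$. If $B(w,10\Lambda\varepsilon)\subset U$, comparison of support functions gives $B(w,\Lambda\varepsilon)\subset T\Omega$. Thus $TH(w)=w+v(w)\in T\Omega$, which proves statement 4. ∎

### 3.2. Strain from Chords

For $w,w'\in U$, define the *chord defect*
$$Y(w,w')=|\psi(w)-\psi(w')|^2-|\hat\phi(w)-\hat\phi(w')|^2.$$
If $x,x'\in\phi(\Omega)$, then $\psi(F(x))=x$ and $\psi(F(x'))=x'$. Hence $Y(F(x),F(x'))$ can be computed from the two points and the pilot.

**Lemma 1.** *There is a probability measure $\mu$ on $[0,1]$, depending only on $k$, such that for $w,w+z\in U$ with $|z|\le\varepsilon$,*
$$\Big|Y(w,w+z)-\int E(w+tz)(z,z)\,\mu(dt)\Big|\le C|z|^2\big(\varepsilon^{k+1}+|z|^2\mathbf 1_{k=2}\big).$$
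*In particular, $|Y(w,w+z)|\le C\varepsilon^k|z|^2$.*

*Proof.* For $k=2$, let $\mu$ be Lebesgue measure. The chord $\psi(w+z)-\psi(w)$ is the mean of $\nabla\psi(w+tz)z$ over $t$. Its squared norm is the mean squared norm minus the variance. By Proposition 1(2),
$$|\psi(w+z)-\psi(w)|^2=|z|^2+\int_0^1E(w+tz)(z,z)\,dt+O\big(|z|^2(|z|+\varepsilon^2)^2\big).$$
Similarly, $|\hat\phi(w+z)-\hat\phi(w)|^2=|z|^2+O(|z|^4)$. Subtracting gives the claim.

For $k\ge3$, let $\mu$ be uniform on $\{0,1\}$ and write $w'=w+z$. Then
$$Y=-2\big(\hat\phi(w')-\hat\phi(w)\big)\cdot\zeta(w)-2\big(\hat\phi(w)-\hat\phi(w')\big)\cdot\zeta(w')+|\zeta(w')-\zeta(w)|^2.$$
Since $2k-2\ge k+1$, the last term is $O(\varepsilon^{k+1}|z|^2)$. By Taylor's formula and Proposition 1(1), the first term equals
$$-(\zeta\cdot\nabla^2\hat\phi)(w)(z,z)+O(\varepsilon^k|z|^3)=\tfrac12E(w)(z,z)+O(\varepsilon^{k+1}|z|^2).$$
The second term is handled symmetrically. ∎

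**Definition 4.** Let $c_d=\int_{B_1}z_1^2z_2^2\,dz$. For $h>0$ and a measure $\beta$ on $U$, set
$$Q_h(z)=\frac{\mathbf 1_{|z|\le h}}{2c_dh^{d+4}}\Big(z\otimes z-\frac{|z|^2}{d+2}I\Big),\qquad\Sigma_\beta(w,h)=\int Y(w,w')\,Q_h(w'-w)\,\beta(dw').$$

Up to scaling and a trace adjustment, $\Sigma_\beta(w,h)$ is the truncated covariance tensor of [15] about $w$, with mass weighted by the chord defect. By isotropy, $\int_{B_1}A(z,z)\,z\otimes z\,dz=c_d(2A+(\operatorname{tr}A)I)$ for symmetric $A$. Hence
$$\int A(z,z)\,Q_h(z)\,dz=A. \tag{6}$$

### 3.3. Displacement from Strain

Fix a smooth probability density $\eta$ supported in $B_{1/2}$. For $p\in U$ and $w=p+s\theta$, with $s>0$ and $|\theta|=1$, define a linear map from symmetric matrices to $\mathbb R^d$ by
$$K_p(w)[A]=\frac{A(\theta,\theta)}{2s^{d-1}}\int_s^\infty\tau^d\,\nabla\eta(p+\tau\theta)\,d\tau-\frac12\eta(w)Ap.$$
This kernel is supported in the convex hull of $\{p\}\cup B_{1/2}$. Only $\tau\le\Lambda+2$ contributes to the integral, so
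$$|K_p(w)|\le Cs^{1-d},\qquad|\nabla_wK_p(w)|+|\nabla_pK_p(w)|\le Cs^{-d}. \tag{7}$$

**Lemma 2.** *There are a vector $b$ and a skew-symmetric matrix $\Theta$, with $|\Theta|\le C\varepsilon^{k-1/2}$, such that for all $p\in U$,*
$$v(p)-\Theta p-b=\int K_p(w)[E(w)]\,dw+O(\varepsilon^{k+1}).$$

*Proof.* Let $E_0=\nabla v+\nabla v^T$, and consider
$$\mathcal J(p)=\int\big((v(a)-v(p))\cdot(a-p)\big)\,\nabla\eta(a)\,da.$$
Integration by parts gives
$$\mathcal J(p)=v(p)+\tfrac12\Big(\int E_0\eta\Big)p-\Theta p-b,$$
where $\Theta=\frac12\int(\nabla v-\nabla v^T)\eta$ and $b=\int(\nabla v(a)^Ta+v(a))\eta(a)\,da$. On the other hand,
$$(v(a)-v(p))\cdot(a-p)=\tfrac12\int_0^1E_0(p+t(a-p))(a-p,a-p)\,dt.$$
Substituting $w=p+t(a-p)$, and then $\tau=|w-p|/t$, turns $\mathcal J(p)$ into the integral of the first term of $K_p(w)[E_0(w)]$. Therefore,
$$v(p)-\Theta p-b=\int K_p(w)[E_0(w)]\,dw.$$
Finally, $E-E_0=\nabla v^T\nabla v=O(\varepsilon^{2k-1})$ and $2k-1\ge k+1$. ∎

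## 4. Rates of Convergence

Let $\varepsilon_n=(\log n/n)^{1/d}$.

**Theorem 1** (Upper Bound). *Let $d,k\ge2$. For every $D$, there is an estimator such that $\sup_{\mathcal P}\mathbb E[\mathcal L]\le C\rho_n$, where*
$$\rho_n=\begin{cases}\varepsilon_n^{k+1}&\text{if }k\ge3\text{ or }d\ge5;\\ \varepsilon_n^3\log n&\text{if }k=2\text{ and }d=4;\\ \varepsilon_n^{2+2d/(d+4)}&\text{if }k=2\text{ and }d\in\{2,3\}.\end{cases}$$

### 4.1. The Estimator

Put $\varepsilon=(C_0\log n/n)^{1/d}$, with $C_0$ a large constant, and $m=\lceil\log n\rceil$. Split the sample into two halves.

*Choice of pilot.* The compact subsets of $\mathbb R^D$ form a separable space in the Hausdorff metric. We may therefore fix in advance a sequence of sheets whose images $\hat\phi(\hat\Omega)$ are dense among all such images. Let $Z$ consist of the latent points of the first half. Select the first sheet in the sequence that satisfies Definition 3. This involves only the observed set $\phi(Z)$.

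By convexity, every ball of radius $\varepsilon/2$ centered in $\Omega$ has probability at least $c\varepsilon^d$. A union bound over an $\varepsilon/2$-net shows that, for large $C_0$, the set $Z$ is $\varepsilon$-dense with probability at least $1-n^{-2k}$. On this event a pilot exists and Section 3 applies.

*Stratification.* Apply $F$ to the second half of the sample, and partition $\mathbb R^d$ into half-open cubes of side $\varepsilon$. Discard the cubes that receive fewer than $2m$ points. In each remaining cube $q$, denote the first $2m$ points, in order of their indices, by $A_{q,1},\dots,A_{q,m},A'_{q,1},\dots,A'_{q,m}$. Set
$$\alpha_l=\varepsilon^d\sum_q\delta_{A_{q,l}},\qquad\beta_l=\varepsilon^d\sum_q\delta_{A'_{q,l}}.$$

*Scales.* A point $w\in\operatorname{supp}K_p$ has the form $(1-t)p+ta$, with $a\in B_{1/2}$ and $|w-p|/(\Lambda+2)\le t\le1$. By convexity, $B(w,t/2)\subset U$. Proposition 1(4) then provides a constant $C_1\ge1$ such that
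$$w\in\operatorname{supp}K_p,\quad|w-p|\ge C_1\varepsilon\quad\Longrightarrow\quad B\big(w,(1+\sqrt d)\varepsilon\big)\subset G(\Omega). \tag{8}$$
Let $L_j=2^{j+1}C_1\varepsilon$ for $0\le j\le J$, where $J=O(\log n)$ is the first index with $L_J\ge\Lambda+2$. Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}s)=1$ for $s>0$. Define
$$K_{p,j}(w)=\chi(|w-p|/L_j)\,K_p(w).$$
By (7), $|K_{p,j}|\le CL_j^{1-d}$, its derivatives in $w$ and $p$ are at most $CL_j^{-d}$, and
$$\int\Big|K_p-\sum_{j=0}^JK_{p,j}\Big|\,dw\le C\varepsilon. \tag{9}$$
At distance $L_j$ from $p$, we use chords of length at most $h_j=2^{-\gamma j}\varepsilon$, where
$$\gamma=\begin{cases}d/(d+4)&\text{if }k=2;\\1/4&\text{if }k\ge3,\ d\ge3;\\0&\text{if }k\ge3,\ d=2.\end{cases}$$

*Correction.* Define
$$\hat v_j(p)=\frac1m\sum_{l=1}^m\int K_{p,j}(w)\big[\Sigma_{\beta_l}(w,h_j)\big]\,\alpha_l(dw),\qquad\hat u(x)=F(x)+\sum_{j=0}^J\hat v_j(F(x)).$$
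We replace $\hat u(x)$ by $0$ if it is undefined or has norm greater than $2\Lambda$. Thus $\mathcal L\le3\Lambda$ always.

### 4.2. Error at One Scale

Introduce the quantities
$$t_j=\varepsilon^{k+1}+h_j^2\mathbf 1_{k=2},\qquad\lambda_j=\Big(\frac{\varepsilon^2}{L_jh_j}\Big)^d,\qquad S_j=t_j+\sup_{p\in U}\Big(L_j^{-d}\int_{B(p,3L_j)\cap G(\Omega)}|E|^2\Big)^{1/2}.$$
Note that $\lambda_j\le2^{-(1-\gamma)dj}\le1$ and $S_j\le C\varepsilon^k$.

**Lemma 3.** *Condition on a first half for which $Z$ is $\varepsilon$-dense. With probability at least $1-2n^{-2k}$, for all $p\in U$ and all $j$,*
$$\Big|\hat v_j(p)-\int K_{p,j}[E]\,dw\Big|\le C\big(L_jt_j+h_jS_j+L_jS_j\lambda_j^{1/2}+L_j\varepsilon^k\lambda_j\big). \tag{10}$$

*Proof.* The points $F(x_i)$ of the second half are independent, with density $(f\circ H)\,|\det\nabla H|$ on $G(\Omega)$. Here $|\det\nabla H|=1+O(\varepsilon^k)$. Call a cube *interior* if it lies in $G(\Omega)$. Each interior cube has probability at least $\varepsilon^d/(2\Lambda)$. For large $C_0$, Chernoff's bound shows that all of them receive at least $2m$ points, with probability at least $1-n^{-2k}$.

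Condition further on the cube into which each point falls, and assume that this event holds. The selected points are then independent. Since $f$ is Lipschitz and bounded below, a selected point in an interior cube has density $\varepsilon^{-d}\varrho$ on that cube, where $\varrho=1+O(\varepsilon)$. By (8), only interior cubes contribute to $\hat v_j(p)$. We now drop the index $j$ from $L_j,h_j,S_j,\lambda_j$ and write $K=K_{p,j}$.

*Bias.* By bilinearity in $(\alpha_l,\beta_l)$,
$$\mathbb E\,\hat v_j(p)=\iint K(w)[Q_h(z)]\,Y(w,w+z)\,\varrho(w)\varrho(w+z)\,dz\,dw.$$
We have $\int|K|\le CL$ and $\int|z|^2|Q_h|\le C$. Replacing $\varrho$ by $1$ therefore costs $O(L\varepsilon^{k+1})$. Replacing $Y$ by its approximation in Lemma 1 costs $O(Lt_j)$. After a translation in $w$, what remains is
$$\iiint K(w-tz)[Q_h(z)]\,E(w)(z,z)\,dz\,dw\,\mu(dt).$$
Here $w$ ranges over the $h$-neighborhood of $\operatorname{supp}K$, which lies in $B(p,3L)\cap G(\Omega)$. Since $|\nabla K|\le CL^{-d}$, the Cauchy–Schwarz inequality shows that replacing $K(w-tz)$ by $K(w)$ costs $O(hS)$. By (6), the resulting integral is $\int K[E]\,dw$.

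*Fluctuation.* Write $\hat v_j(p)$ as the sum of the vectors
$$\xi_{q,q',l}=\frac{\varepsilon^{2d}}m\,K(A_{q,l})\big[Q_h(A'_{q',l}-A_{q,l})\big]\,Y(A_{q,l},A'_{q',l}).$$
Since $h\le\varepsilon$, only $3^d$ offsets between $q$ and $q'$ occur. For a fixed offset the vectors are independent, because no selected point appears twice. Lemma 1 gives
$$|\xi_{q,q',l}|\le CL\varepsilon^k\lambda/m.$$
It also gives $\int_{\operatorname{supp}K}Y(w,w+z)^2\,dw\le C|z|^4L^dS^2$ for $|z|\le h$. Hence
$$\sum\mathbb E|\xi_{q,q',l}|^2\le\frac{C\varepsilon^{2d}}m\iint|K(w)|^2|Q_h(z)|^2Y(w,w+z)^2\,dz\,dw\le\frac{CL^2S^2\lambda}m.$$
Apply Bernstein's inequality to each coordinate and each offset, recalling that $m\ge\log n$. For any fixed $a>0$, with probability at least $1-n^{-a}$,
$$|\hat v_j(p)-\mathbb E\,\hat v_j(p)|\le C_a\big(LS\lambda^{1/2}+L\varepsilon^k\lambda\big).$$

Both $\hat v_j$ and its expectation are $n^C$-Lipschitz in $p$, by the bound on $\nabla_pK_{p,j}$ and the inequality $h\ge c\varepsilon^2$. A net in $U$ of polynomial size therefore approximates them to within $\varepsilon^{k+2}\le Lt_j$. A union bound over this net and over $j$ completes the proof. ∎

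When $d=2$ and $k\ge3$, the bound $S_j\le C\varepsilon^k$ would lose a logarithm. The next lemma removes the loss by using the fact that large gaps in the sample are rare.

**Lemma 4.** *Let $d=2$ and $k\ge3$. With probability at least $1-2n^{-2k}$, the set $Z$ is $\varepsilon$-dense and*
$$S_j\le C\varepsilon^k\big(2^{-j}+1/\log n\big)\quad\text{for all }j.$$

*Proof.* Put $\sigma=(\log n)^{-1/3}$ and tile the latent plane by squares of side $\sigma\varepsilon$. Call a square *void* if it lies in $\Omega$ and misses $Z$. Any $t$ given squares are all void with probability at most $y^t$, where $y=\exp(-c\sigma^2\log n)$.

In a block of $M$ squares, the probability of at least $t$ void squares is thus at most $(eMy/t)^t$. This is at most $y^{t/2}$ when $t\ge eM\sqrt y$. Only polynomially many square blocks need to be considered. With probability at least $1-n^{-2k}$, each of them contains at most $eM\sqrt y+C\sigma^{-2}$ void squares.

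On this event, consider any disc of radius $4L_j$ that meets $\Omega$. Its points within $C\sigma\varepsilon$ of a void square occupy area at most
$$C\big(L_j^2\sqrt y+\varepsilon^2\big)\le CL_j^2\big((\log n)^{-2}+4^{-j}\big).$$
At every other point $u\in\Omega$ of the disc, Step 1 of Proposition 1 applies with $u_0=u$ and with a ball $B'$ of radius a large constant times $\sigma\varepsilon$. Indeed, each square contained in $B'$ meets $Z$, and $\varepsilon^{k+1}\le(\sigma\varepsilon)^k$. It follows that
$$|\zeta(G(u))|\le C(\sigma\varepsilon)^k\le C\varepsilon^k/\log n.$$
By Proposition 1(1), $|E(G(u))|\le C\varepsilon^k/\log n$ at these points, while $|E|\le C\varepsilon^k$ everywhere. Finally, $H$ maps $B(p,3L_j)\cap G(\Omega)$ into a disc of radius $4L_j$, with Jacobian $1+O(\varepsilon^k)$. Integrating $|E|^2$ gives the claim. ∎

*Proof of Theorem 1.* We sum (10) over $j$. Suppose first that $k\ge3$ and $d=2$. Then $h_j=\varepsilon$ and $\lambda_j=(\varepsilon/L_j)^2$. By Lemma 4, the sum is at most
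$$C\sum_{j=0}^J\big(L_j\varepsilon^{k+1}+\varepsilon S_j+\varepsilon^{k+2}/L_j\big)\le C\varepsilon^{k+1}.$$

In the other cases, we use $S_j\le C\varepsilon^k$ and bound the sum by
$$C\varepsilon^{k+1}\sum_{j=0}^J\Big(L_j+2^{-\gamma j}+2^{(1-2\gamma)j}\mathbf 1_{k=2}+2^{(1-(1-\gamma)d/2)j}\Big).$$
The first two terms have bounded sums. If $k\ge3$ and $d\ge3$, then $1-(1-\gamma)d/2\le-1/8$, so the total is $O(\varepsilon^{k+1})$. If $k=2$, the last two terms both equal $2^{j(4-d)/(d+4)}$. Their sum is $O(1)$ for $d\ge5$, $O(\log n)$ for $d=4$, and $O(\varepsilon^{-(4-d)/(d+4)})$ for $d\le3$. In every case, the total is $O(\rho_n)$.

Combine this with (9), the bound $|E|\le C\varepsilon^k$, and Lemma 2. With probability $1-O(n^{-2k})$,
$$\sum_j\hat v_j(p)=v(p)-\Theta p-b+O(\rho_n)\quad\text{for all }p\in U.$$
This quantity tends to zero uniformly, so the truncation at norm $2\Lambda$ is inactive on $\phi(\Omega)$.

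For $u\in\Omega$, take $p=G(u)$, so that $p+v(p)=Tu$. Since $|\Theta|^2+|\Theta v(p)|\le C\varepsilon^{2k-1}$,
$$\hat u(\phi(u))=(I-\Theta)Tu-b+O(\rho_n)=e^{-\Theta}Tu-b+O(\rho_n).$$
The map $u\mapsto e^{-\Theta}Tu-b$ is a rigid motion, so $\mathcal L\le C\rho_n$. The exceptional event contributes $O(n^{-2k})=O(\rho_n)$ to the expectation. ∎

**Remark 1.** The Lipschitz condition on $f$ is used only in the estimate $\varrho=1+O(\varepsilon)$. If $f$ is merely $a$-Hölder, with $0<a<1$, the same proof gives $\mathbb E[\mathcal L]\le C(\rho_n+\varepsilon_n^{k+a})$. This is still of smaller order than $\varepsilon_n^k$.

## 5. Lower Bounds

**Theorem 2** (Lower Bound). *Let $d,k\ge2$ and $D\ge d(d+2)$, and let $\Lambda$ be sufficiently large in terms of $d$ and $k$. Every estimator satisfies*
$$\sup_{\mathcal P}\mathbb E[\mathcal L_{\max}]\ge c\Big(\frac{\log n}n\Big)^{(k+1)/d},\qquad\sup_{\mathcal P}\mathbb E[\mathcal L_{\rm av}]\ge c\,n^{-(k+1)/d}.$$
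*This remains true if $\Omega$ is known to be $B_1$ and $f$ is known to be uniform.*

The proof slides a small disc along a fixed sheet and absorbs the deformation in a surrounding shell. If the shell contains no sample point, the slide cannot be detected.

Let $\Xi=\{e_i+e_j:i\le j\}$, and choose $\tau>0$ with $\tau^2\sum_{\xi\in\Xi}\xi\xi^T\preceq I/2$. Put $A=(I-\tau^2\sum_\xi\xi\xi^T)^{1/2}$ and
$$\phi_0(u)=\Big(Au,\ \big(\tau\cos(\xi\cdot u),\tau\sin(\xi\cdot u)\big)_{\xi\in\Xi}\Big)\in\mathbb R^{d(d+2)}\subset\mathbb R^D.$$
This map satisfies (a), has bounded derivatives of every positive order, and obeys $|\phi_0(u)-\phi_0(u')|\ge|u-u'|/\sqrt2$. For every nonzero symmetric matrix $X$,
$$\Big|\sum_{i,j}X_{ij}\partial_{ij}\phi_0\Big|^2=\tau^2\sum_{\xi\in\Xi}X(\xi,\xi)^2>0.$$
Together with (1), this shows that the vectors $\partial_i\phi_0$ and $\partial_{ij}\phi_0$, $i\le j$, have a constant nonsingular Gram matrix.

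**Lemma 5.** *There is $\kappa\in(0,1/12]$, depending only on $d$ and $k$, with the following property. Let $o\in\mathbb R^d$, $0<r\le1$ and $s=\kappa r^{k+1}$. There is a $C^k$ map $\phi:\mathbb R^d\to\mathbb R^D$ satisfying (a) such that:*

1. *$\phi-\phi_0$ is supported in the interior of $B(o,r)$;*
2. *$\phi(u)=\phi_0(u+se_1)$ on $B(o,r/3)$;*
3. *$|\nabla^j(\phi-\phi_0)|\le1/5$ for $1\le j\le k$.*

*Proof.* We follow Günther's method [17], keeping track of the scale. Let $y=(u-o)/r$. In this proof, $\partial_i$ and $\Delta$ act in the variable $y$. Choose smooth cutoffs $a$ and $b$ as follows. The function $b$ equals $1$ on $B_{1/2}$ and vanishes outside $B_{3/4}$. The function $a$ equals $1$ on $\{1/2\le|y|\le3/4\}$ and is supported in $\{1/3<|y|<1\}$.

Put $\varphi(u)=\phi_0(u+s\,b(y)e_1)$, and let $\varphi_i,\varphi_{ij}$ denote its derivatives in $u$. The defect $M_{ij}=\delta_{ij}-\varphi_i\cdot\varphi_j$ is supported where $a=1$. It is $O(\kappa r^k)$, as are its $y$-derivatives of any fixed order.

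We seek $\phi=\varphi+r^2W(y)$ with $W=a^2z$. Condition (a) becomes
$$r\big[\partial_j(\varphi_i\cdot W)+\partial_i(\varphi_j\cdot W)\big]-2r^2\varphi_{ij}\cdot W+r^2\,\partial_iW\cdot\partial_jW=M_{ij}. \tag{11}$$
Fix an integer $\ell>k+d/2$ and let $z$ belong to the Sobolev space $H^\ell(\mathbb R^d;\mathbb R^{d(d+2)})$. Define
$$P_i=-(1-\Delta)^{-1}(\Delta z\cdot\partial_iz),$$
$$R_{ij}=(1-\Delta)^{-1}\Big(\partial_iz\cdot\partial_jz+2\Delta z\cdot\partial_{ij}z-2\sum_l\partial_{il}z\cdot\partial_{jl}z\Big).$$
Since $H^{\ell-2}$ is an algebra, these are bounded quadratic maps from $H^\ell$ to $H^\ell$. Applying $1-\Delta$ to both sides verifies that
$$\partial_iz\cdot\partial_jz=\partial_iP_j+\partial_jP_i+R_{ij}.$$
The product rule then gives
$$\partial_iW\cdot\partial_jW=\partial_i(a^2\tilde P_j)+\partial_j(a^2\tilde P_i)+a^2\tilde R_{ij},$$
where
$$\tilde P_i=a^2P_i+a\,\partial_ia\,|z|^2,$$
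$$\tilde R_{ij}=a^2R_{ij}-4a(\partial_ia\,P_j+\partial_ja\,P_i)-2(a\,\partial_{ij}a+\partial_ia\,\partial_ja)|z|^2.$$
Since $a^2M=M$, equation (11) holds if
$$\varphi_i\cdot z=-r\tilde P_i,\qquad2\varphi_{ij}\cdot z=\tilde R_{ij}-r^{-2}M_{ij}. \tag{12}$$

The vectors $\varphi_i,\varphi_{ij}$ are within $O(\kappa)$ of the corresponding derivatives of $\phi_0$, and their $y$-derivatives up to order $\ell$ are bounded. For small $\kappa$, the linear system on the left of (12) therefore has a pointwise right inverse with bounded $y$-derivatives up to order $\ell$.

It thus suffices to solve $z=z_0+\mathcal B(z,z)$ in $H^\ell$, where $\mathcal B$ is bilinear with norm at most $C$, and $\|z_0\|_{H^\ell}\le C\kappa r^{k-2}$. For small $\kappa$, the contraction principle gives a solution with $\|z\|_{H^\ell}\le2\|z_0\|_{H^\ell}$. By Sobolev embedding, $\|W\|_{C^k}\le C\kappa r^{k-2}$. Hence $|\nabla^j(\phi-\phi_0)|\le C\kappa r^{k-j}$ for $j\le k$, which gives statement 3. Statements 1 and 2 follow from the choice of the cutoffs. ∎

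*Proof of Theorem 2.* Let $\Omega=B_1$, with the uniform density. For small $r$, choose $N\ge cr^{-d}$ disjoint balls $B(o_a,r)$ in $\Omega\cap\{u\cdot e_1>0\}$. Each has probability $r^d$. For $\omega\in\{0,1\}^N$, let $\phi_\omega$ be obtained by applying Lemma 5 in the balls with $\omega_a=1$. By statement 3 of that lemma, $(\Omega,\phi_\omega)$ is a sheet when $\Lambda$ is large. Draw $\omega$ uniformly.

Define the *core* of the $a$th ball to be $B(o_a,r/4)-\omega_ase_1$, which lies in $B(o_a,r/3)$. Call the rest of the ball its *shell*. The volumes of these sets do not depend on $\omega$. We may therefore generate the sample by first choosing, independently of $\omega$, the region of each point: a core, a shell, or the complement of all the balls. A point assigned to the $a$th core is $u_i=y_i-\omega_ase_1$, with $y_i$ uniform in $B(o_a,r/4)$ and independent of $\omega$. Its image is $x_i=\phi_0(y_i)$.

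Let $\mathcal G$ be the $\sigma$-algebra generated by the regions, the $y_i$, the positions of all points outside the cores, and the bits $\omega_a$ of the balls whose shells contain a point. The observations are $\mathcal G$-measurable. Given $\mathcal G$, the remaining bits are still fair.

Call $i$ *hidden* if $u_i$ lies in a core whose shell is empty. Call $j$ an *anchor* if $u_j\cdot e_1\le-1/2$. For such a pair, the function $t\mapsto|y_i-te_1-u_j|$ has derivative at most $-1/4$ on $[0,s]$. Given $\mathcal G$, the distance $|u_i-u_j|$ thus takes two equally likely values that are at least $s/4$ apart. Setting
$$\Delta_{ij}=\big|\,|\hat u(x_i)-\hat u(x_j)|-|u_i-u_j|\,\big|,$$
we obtain
$$\mathbb E[\Delta_{ij}\mid\mathcal G]\ge s/8\quad\text{whenever $i$ is hidden and $j$ is an anchor.} \tag{13}$$
The triangle inequality gives $\max_{i,j}\Delta_{ij}\le2\mathcal L_{\max}$ and $n^{-2}\sum_{i,j}\Delta_{ij}\le2\mathcal L_{\rm av}$.

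First take $r^d=1/n$. For $i\ne j$, the probability that $i$ is hidden and $j$ is an anchor is at least $cNr^d(1-r^d)^{n-2}\ge c$. Summing (13) gives $\mathbb E[\mathcal L_{\rm av}]\ge cs$.

Next take $r^d=\log n/(2n)$. Let $X$ count the balls that contain exactly one sample point, with that point in the core. A given ball has this property with probability
$$p_1=n4^{-d}r^d(1-r^d)^{n-1},$$
so $\mathbb EX\ge c\sqrt n$. Two given balls have it with probability
$$n(n-1)4^{-2d}r^{2d}(1-2r^d)^{n-2}\le p_1^2(1-r^d)^{-2}.$$
By the second moment inequality, $\mathbb P(X>0)\to1$. An anchor also exists with probability tending to one. Hence (13) gives $\mathbb E[\mathcal L_{\max}]\ge cs$.

In both cases $s=\kappa r^{k+1}$, and the supremum over $\mathcal P$ is at least the average over $\omega$. ∎

Combining Theorems 1 and 2, we obtain:

**Corollary 1** (Minimax Rate). *Under the assumptions of Theorem 2, suppose that $k\ge3$ or $d\ge5$. Then*
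$$\inf_{\hat u}\sup_{\mathcal P}\mathbb E[\mathcal L]\ \asymp\ \inf_{\hat u}\sup_{\mathcal P}\mathbb E[\mathcal L_{\max}]\ \asymp\ \Big(\frac{\log n}n\Big)^{(k+1)/d}.$$

**Remark 2.** Since $\Omega$ is convex, $|u_i-u_j|$ is the geodesic distance between $x_i$ and $x_j$ in $\phi(\Omega)$. The proof of (13) applies to any estimate of this distance. Thus, Corollary 1 also gives the minimax rate for the largest additive error in the matrix of geodesic distances.

## 6. Concluding Remarks

We showed that a sheet can be unfolded from independent samples one order more accurately than the density of the sample alone permits. For a $C^3$ surface in $\mathbb R^D$, $D\ge8$, for example, the minimax error is $(\log n/n)^2$.

Three cases are not fully resolved, all with $k=2$. For $d=4$, the bounds differ by a factor of $\log n$. For $d=2$ and $d=3$, the upper bounds are $\varepsilon_n^{8/3}$ and $\varepsilon_n^{20/7}$. Both improve on $\varepsilon_n^2$, but the lower bound is $\varepsilon_n^3$. In these dimensions our estimator is limited by the number of chords that are short enough to measure the term $\nabla\zeta^T\nabla\zeta$ of the strain. We do not know whether this limitation is intrinsic.

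The lower bound requires $D\ge d(d+2)$. Flat submanifolds of small codimension are much more rigid, and faster rates may hold for them. It also remains to construct a pilot in polynomial time, and to determine how much of the gain survives observation noise or a density with no regularity.
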